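# Pick-to-Learn and the Effective Sample Size of Greedy Gaussian Process Approximations

Claude

*Autonomous unpublished manuscript*

## Abstract

Pick-to-Learn with early stopping turns a greedy subset-of-data Gaussian process (GP) into a self-certified predictor, and reports the GP posterior given the picked points (Marks and Paccagnan, 2025). On noisy data, however, points are picked because their labels are extreme, and this posterior ignores that fact. We ask what the picks are really worth, and obtain three results for symmetric unimodal noise. First, we prove a finite-sample, uniform error bound in terms of the reported variance. Second, we find the exact first-order behaviour of the returned mean. Under Gaussian noise and for standard smooth kernels, $M\ll N$ picks out of $N$ give the bias and variance of a GP trained on $n\sim 2M\log(N/M)$ random points, once $M$ exceeds a power of $\log N$. Third, for finite-rank kernels, the credible intervals are then too wide by a factor $\sqrt{n/M}$, and fitting their scale by marginal likelihood raises this factor to $n/M$. Under uniform noise the approximation even beats the model it approximates: up to logarithms, $N^{2/3}$ picks give error $N^{-2/3}$, against $N^{-1/2}$ for the full GP.

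## 1 INTRODUCTION

A Gaussian process is usually chosen because it returns both a prediction and a measure of its uncertainty. Conditioning on a subset of the data reduces its cost, but the meaning of both outputs then depends on how the subset was chosen. Selection rules fall into two families, according to whether they look at a label before selecting it.

Rules that do not, such as random subsampling or the informative vector machine for regression (Lawrence et al., 2002), leave the Bayesian calculation intact and enjoy frequentist error bounds (Srinivas et al., 2010; Chowdhury and Gopalan, 2017). The simplest rule in the second family repeatedly adds the point with the largest residual. Marks and Paccagnan (2025) identified this rule as an instance of the Pick-to-Learn (P2L) meta-algorithm of Paccagnan et al. (2023). They added early stopping to handle noisy data, interpreted the iterations as Bayesian updates, and proposed fitting hyperparameters on the picked points. Their risk certificate holds for any data distribution, and the compression bound behind it (Campi and Garatti, 2023) is tight (Paccagnan and Tirlea, 2026).

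The certificate does not say whether the reported posterior is right, and there is reason for doubt. Once the fit is reasonable, the largest residuals are the largest noise values, so the GP is trained almost entirely on outliers. Such selection can be harmful in practice (Mindermann et al., 2022).

Existing theory does not settle the matter. Rates for residual-greedy kernel methods concern noise-free targets (Wenzel et al., 2023), and the recent noisy analysis of Bruni Bruno et al. (2026) selects without labels. So do Kolossov et al. (2024), who also find that a subset can beat the full sample. Other works design a label-aware subset to reproduce the full-data fit (Gong et al., 2024; Hanneke et al., 2025; Borodow, 2026). These can compress further under Gaussian noise, but they do not describe the greedy rule. The closest analysis we know is that of the forward search by Johansen and Nielsen (2016). That procedure keeps the *smallest* residuals and reselects its subset at each step, and it is studied in finite dimension on a constant fraction of the data. P2L can never discard a pick, and its budget may be a vanishing fraction of the data.

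In this paper, we determine the statistical behaviour of the posterior that P2L returns. We first show that more data can ruin the fit when the budget is fixed, and that an inflated credible band is nevertheless valid. We then prove our main result, a linear representation of the final posterior mean in terms of an explicit effective sample size. From it we deduce the learning curve under Gaussian noise, a central limit theorem, and the exact miscalibration of the credible intervals. Finally, examples show that for finite-rank kernels our condition on the budget is sharp up to a logarithm.

## 2 BACKGROUND

We first fix the regression model and then recall the greedy training routine.

### 2.1 Gaussian Processes

Let $k$ be a measurable kernel with $k(x,x)\le1$, separable reproducing kernel Hilbert space $(\mathcal H,\|\cdot\|)$ and feature map $\phi(x)=k(x,\cdot)$. We observe $N$ i.i.d. pairs with
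$$y_i=f(x_i)+\xi_i,\qquad f\in\mathcal H .$$

**Assumption 1.** *The noise is independent of the input, has variance $\sigma^2<\infty$, and has an even density $p$ that is non-increasing on $[0,\infty)$.*

This assumption is in force throughout. We write $\xi_{(1)}\ge\dots\ge\xi_{(N)}$ for the sorted values of $|\xi_i|$, and $A^2=\mathbb E\,\xi_{(1)}^2$.

The learner uses the prior $\mathcal{GP}(0,k)$ and a Gaussian likelihood of fixed variance $\lambda>0$. Let $\Sigma=\mathbb E[\phi(x)\otimes\phi(x)]$, assumed non-zero, and write $\|h\|_V^2=\langle h,Vh\rangle$. Thus $\|h\|_\Sigma=\|h\|_{L^2}$ under the input law. Define
$$\Lambda_t=t\Sigma+\lambda I,\qquad d_t=t\sup_x\|\Lambda_t^{-1/2}\phi(x)\|^2,\qquad \Gamma_M=\sup_K\log\det(I+K/\lambda),$$
where $K$ ranges over Gram matrices of $M$ inputs. Here $d_t$ is a population version of the maximal degrees of freedom of Bach (2013), and $\Gamma_M$ is twice the maximal information gain. We say that $k$ has *finite rank* if $\dim\mathcal H<\infty$ and $\Sigma$ is invertible, in which case $d_t$ is bounded.

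### 2.2 The Greedy Learner

P2L with early stopping (P2L-ES), a GP learner and the absolute residual as its criterion reads as follows.

> **Algorithm 1: The greedy subset-of-data GP**
>
> Set $T_0=\emptyset$, $\mu_0=0$ and $V_0=\lambda I$. For $m=1,\dots,M$:
> 1. Pick the point $(\bar x_m,\bar y_m)$ outside $T_{m-1}$ that maximises $|y-\mu_{m-1}(x)|$, and add it to form $T_m$.
> 2. Set $V_m=V_{m-1}+\phi(\bar x_m)\otimes\phi(\bar x_m)$.
> 3. Compute the posterior mean $\mu_m=V_m^{-1}\sum_{j\le m}\bar y_j\phi(\bar x_j)$ and variance $k_m(x,x)=\lambda\langle\phi(x),V_m^{-1}\phi(x)\rangle$.

P2L-ES also exits if all remaining residuals fall below a threshold $\gamma$. Our asymptotic results concern the non-consistent case $\mathbb P(|\xi|>\gamma)>\limsup M/N$. There this exit has vanishing probability (Appendix A.1), so we omit it.

We also consider refitting the overall scale. Replacing $(k,\lambda)$ by $(\tau^2k,\tau^2\lambda)$ changes neither the picks nor the means. Maximising the marginal likelihood of $T_M$ over $\tau$ gives
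$$\hat\tau^2=\tfrac1M\,y_{T_M}^\top(K_{T_M}+\lambda I)^{-1}y_{T_M},\qquad \hat\sigma^2=\lambda\hat\tau^2,\qquad \hat k_M=\hat\tau^2k_M .$$

## 3 FINITE-SAMPLE ERROR BARS

This section examines what the reported variance guarantees at a given $N$ and $M$.

### 3.1 Failure at a Fixed Budget

A GP trained on $M$ random points does not depend on the size of the pool. The greedy GP does.

**Proposition 1.** *Suppose $k(x,x)\ge k_0>0$ for all $x$. There is a random variable $\rho_M$, distributed as $\xi_{(M)}$, such that*
$$\|\mu_{M-1}-f\|_\infty+\|\mu_M-f\|_\infty\ \ge\ \frac{k_0\,\rho_M}{M+\lambda}.$$

The proof is in Appendix A.2. For unbounded noise and fixed $M$, the right-hand side diverges in probability as $N\to\infty$, while the reported variance never exceeds one.

### 3.2 A Uniform Band

Any valid inflation of the credible band must therefore depend on $N$. It suffices to let it do so through $A$.

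**Theorem 1.** *For all $M\le N$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$|\mu_m(x)-f(x)|^2\le\frac{\|f\|^2+A^2\Gamma_M/\lambda}{\delta}\;k_m(x,x)\qquad\text{for all }x\text{ and all }m\le M .$$

The usual bounds of this form require each selected noise value to be centred given the past, which fails here. Treating the noise as adversarial would replace $\Gamma_M$ by $M$. The proof, in Appendix A.3, observes that P2L cuts the sample space into the statistically equivalent blocks of Fraser (1951). This couples the greedy residuals to a copy of the sorted noise, and the terms of order $M$ cancel.

## 4 THE EFFECTIVE SAMPLE SIZE

We now identify the error itself. The kernel, the data distribution and $\lambda$ are fixed, while $N\to\infty$ and $M=M(N)\ge2$.

### 4.1 Tail Quantities

Let $G(t)=\mathbb P(|\xi|>t)$, let $q=G^{-1}$, and let $S=G/(2p)$ be the inverse hazard rate of $|\xi|$.

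**Assumption 2.** *On $(0,q(0+))$, the density is twice continuously differentiable and satisfies $S|p'|\le C_0\,p$ and $Sp''\le C_0|p'|$ for some constant $C_0$.*

Gaussian, Laplace, Student and uniform noise all qualify (Appendix C.3). Put
$$\alpha=M/N,\qquad a=q(\alpha),\qquad s=S(a),$$
so that about $M$ noise values exceed $a$ in magnitude. Define
$$n=M+2Na\,p(a)=M\Big(1+\frac as\Big),\qquad v=N\,\mathbb E\big[\xi^2\,\mathbb I\{|\xi|>a\}\big].\tag{1}$$

We call $n$ the *effective sample size*. Its first term counts the picks, and its second accounts for feedback. Where the current mean is too high, low labels have the larger residuals. They are picked preferentially and pull the mean back down.

### 4.2 A Linear Representation

Consider the sum of independent terms
$$W=\sum_{i=1}^N\xi_i\,\mathbb I\{|\xi_i|>a\}\,\phi(x_i),\qquad\text{and set}\qquad \ell=\Lambda_n^{-1}(W-\lambda f).\tag{2}$$
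The random function $\ell$ has mean $-\lambda\Lambda_n^{-1}f$ and covariance $v\Sigma\Lambda_n^{-2}$. Our main result says that $\ell$ is the error of the final iterate, to first order.

**Theorem 2.** *Let Assumption 2 hold, let $\limsup M/N<1$, and suppose that*
$$\theta:=\frac{A^2}{as}\cdot\frac{d_M\log M}{\sqrt M}\longrightarrow0 .$$
*Then:*

1. $\ \|\mu_M-f-\ell\|_{\Lambda_n}=O_P(\theta^{1/3})\big(\sqrt{v\,d_n/n}+\lambda\|\Lambda_n^{-1/2}f\|\big)$;
2. $\ k_M(x,x)=(1+o_P(1))\,\lambda\langle\phi(x),\Lambda_M^{-1}\phi(x)\rangle$, *uniformly in $x$*;
3. $\ \hat\sigma^2=(1+o_P(1))\,v/M$.

Thus the mean is governed by $n$, while the reported variance is that of $M$ random points.

One could guess (2) by linearising the sum of the $M$ largest squared residuals, the top-$k$ loss of Fan et al. (2017). The difficulty is that P2L does not minimise this loss, since it retains every point picked under earlier fits. Appendix B shows that the resulting discrepancy is negligible, even at the last iteration.

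## 5 ACCURACY AND CALIBRATION

We draw two consequences of Theorem 2, both proved in Appendix C.

### 5.1 The Learning Curve Under Gaussian Noise

To first order, a GP trained on $t$ random points has an error with mean $-\lambda\Lambda_t^{-1}f$ and covariance $\sigma^2t\,\Sigma\Lambda_t^{-2}$. The corresponding mean squared error is
$$\mathcal R(t)=\lambda^2\|\Lambda_t^{-1}f\|_{L^2}^2+\sigma^2t\operatorname{tr}(\Sigma^2\Lambda_t^{-2}).$$

We cover finite-rank kernels, and also the squared exponential and Matérn-$\nu$ kernels on $[0,1]^D$. For the latter two, the input density is bounded above and away from zero, and $\nu>D/2$. Set $b=D/(2\nu+D)$ in the Matérn case and $b=0$ otherwise.

**Corollary 1.** *Take one of these kernels and Gaussian noise. Suppose that $\limsup M/N<1$ and $M\ge(\log N)^{c}$ for some $c>2/(1-2b)$. Then $\ell$ has exactly the mean and covariance above with $t=n$, and*
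$$\mathbb E\|\ell\|_{L^2}^2=\mathcal R(n),\qquad\|\mu_M-f-\ell\|_{L^2}^2=o_P(\mathcal R(n)).$$
*With $\varphi$ and $\Phi$ the standard normal density and distribution function, and $z=\Phi^{-1}(1-\alpha/2)$,*
$$n=N\big(\alpha+2z\varphi(z)\big),\qquad\text{so that}\qquad n\sim2M\log(N/M)\ \text{ as }\alpha\to0 .\tag{3}$$

Picking 1%, 10% or 50% of the data is therefore worth a random 8.4%, 44% or 93%. The fraction in (3) is familiar from selective genotyping, where it measures the information in the two tails of a normal sample (Lander and Botstein, 1989; Darvasi and Soller, 1992). The greedy GP attains it without knowing where the tails are and without correcting its likelihood.

### 5.2 Credible Intervals

For finite-rank kernels the bias is negligible, so calibration can be read off exactly. Put
$$\omega=\frac{\sigma^2n^2}{Mv}.$$

**Corollary 2.** *In the setting of Theorem 2, let $k$ have finite rank. Then*
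$$\frac n{\sqrt v}(\mu_M-f)\Rightarrow\mathcal N(0,\Sigma^{-1}).$$
*Moreover, if $k(x,x)>0$, both*
$$\sqrt{\frac{\lambda\omega}{\sigma^2}}\;\frac{\mu_M(x)-f(x)}{\sqrt{k_M(x,x)}}\qquad\text{and}\qquad\frac nM\;\frac{\mu_M(x)-f(x)}{\sqrt{\hat k_M(x,x)}}$$
*converge in distribution to $\mathcal N(0,1)$.*

Each pick is thus worth $\omega$ random points. With the true noise variance $\lambda=\sigma^2$, credible intervals have $\sqrt\omega$ times the calibrated width. After the scale is fitted on the picks, they have $n/M>1$ times that width.

Under Gaussian noise $\omega=n/M$, so refitting squares the discrepancy. By (3), this factor depends only on $M/N$. Dividing the refitted standard deviation by it gives asymptotically exact intervals without knowledge of $\sigma$. At $M/N=0.1$, the divisor is $4.39$.

The gain in accuracy requires looking at unselected labels. In the Gaussian model, a rule that sees only the labels it has already selected has an exact posterior, with covariance $\sigma^2V_M^{-1}\succeq\sigma^2I/(M+\sigma^2)$. Under the prior, its error is therefore at least of order $M^{-1/2}$. The error of P2L-ES is of order $(M\log(N/M))^{-1/2}$.

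## 6 EXAMPLES

Table 1 evaluates these quantities for a finite-rank kernel as $\alpha\to0$.

| Noise | $n/M$ | Worth of a pick, $\omega$ | $\theta\to0$ when |
|---|---|---|---|
| Student, $\kappa>4$ degrees of freedom | $\to1+\kappa$ | $\asymp\alpha^{2/\kappa}$ | $M\to\infty$ |
| Laplace | $1+\log(1/\alpha)$ | $\to2$ | $\sqrt M/\log M\gg\log N$ |
| Gaussian | $\sim2\log(1/\alpha)$ | $\sim2\log(1/\alpha)$ | $\sqrt M/\log M\gg\log N$ |
| Uniform | $1/\alpha$ | $\sim1/(3\alpha^2)$ | $M^{3/2}/\log M\gg N$ |

*Table 1: A larger pool hurts under polynomial tails, is neutral under exponential tails, and helps in the two lighter-tailed cases.*

Under uniform noise, the error is of order $\sqrt M/N$. Taking $M\approx N^{2/3}\log N$ gives error $O_P(N^{-2/3}\sqrt{\log N})$, whereas the same GP trained on all the data has error of order $N^{-1/2}$. Early stopping then improves the rate of convergence.

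In the last three rows, the condition on $M$ is sharp up to the factor $\log M$. If $\sqrt M\ll\log N$, or $M^{3/2}\ll N$ in the uniform case, then $a/s\gg\sqrt M$. Proposition 1 then forces an error of order at least $a/M$, which far exceeds $\sqrt v/n\asymp s/\sqrt M$. The conclusion of Corollary 2 therefore cannot hold for both budgets $M-1$ and $M$.

## 7 CONCLUSIONS

We have shown that the mean and the variance returned by the greedy GP correspond to different sample sizes, and we have computed both. Two questions remain open. The first is the effect of refitting length-scales or the signal-to-noise ratio, which changes the picks themselves. The second is the exact behaviour at very small budgets, where Proposition 1 and Theorem 1 apply but Theorem 2 does not.

## References

Bach, F. (2013). Sharp analysis of low-rank kernel matrix approximations. *COLT*.

Borodow, E. (2026). The value of labels in data selection for least squares. arXiv:2611.28169.

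Bruni Bruno, L., Massa, P., Perracchione, E., and Trombini, M. (2026). pESTO: Iterative p-greedy kernel regression with risk-driven early stopping. arXiv:2611.08555.

Campi, M. C. and Garatti, S. (2023). Compression, generalization and learning. *JMLR*, 24(339).

Chowdhury, S. R. and Gopalan, A. (2017). On kernelized multi-armed bandits. *ICML*.

Darvasi, A. and Soller, M. (1992). Selective genotyping for determination of linkage between a marker locus and a quantitative trait locus. *Theoretical and Applied Genetics*, 85.

Edmunds, D. E. and Triebel, H. (1996). *Function Spaces, Entropy Numbers, Differential Operators*. Cambridge University Press.

Efron, B. and Johnstone, I. M. (1990). Fisher's information in terms of the hazard rate. *Annals of Statistics*, 18.

Fan, Y., Lyu, S., Ying, Y., and Hu, B.-G. (2017). Learning with average top-k loss. *NeurIPS*.

Fraser, D. A. S. (1951). Sequentially determined statistically equivalent blocks. *Annals of Mathematical Statistics*, 22(3).

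Gong, A., Choi, K., and Dwivedi, R. (2024). Supervised kernel thinning. *NeurIPS*.

Hanneke, S., Moran, S., Shlimovich, A., and Yehudayoff, A. (2025). Data selection for ERMs. *COLT*.

Johansen, S. and Nielsen, B. (2016). Analysis of the Forward Search using some new results for martingales and empirical processes. *Bernoulli*, 22.

Kolossov, G., Montanari, A., and Tandon, P. (2024). Towards a statistical theory of data selection under weak supervision. *ICLR*.

Lander, E. S. and Botstein, D. (1989). Mapping Mendelian factors underlying quantitative traits using RFLP linkage maps. *Genetics*, 121.

Lawrence, N., Seeger, M., and Herbrich, R. (2002). Fast sparse Gaussian process methods: The informative vector machine. *NeurIPS*.

Marks, D. and Paccagnan, D. (2025). Pick-to-Learn and self-certified Gaussian process approximations. *AISTATS*.

Mindermann, S. et al. (2022). Prioritized training on points that are learnable, worth learning, and not yet learnt. *ICML*.

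Paccagnan, D., Campi, M. C., and Garatti, S. (2023). The Pick-to-Learn algorithm: Empowering compression for tight generalization bounds and improved post-training performance. *NeurIPS*.

Paccagnan, D. and Tirlea, M. (2026). Preferent compression bounds are tight. arXiv:2609.36030.

Shamir, O. and Zhang, T. (2013). Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes. *ICML*.

Srinivas, N., Krause, A., Kakade, S., and Seeger, M. (2010). Gaussian process optimization in the bandit setting: No regret and experimental design. *ICML*.

Wendland, H. (2005). *Scattered Data Approximation*. Cambridge University Press.

Wenzel, T., Santin, G., and Haasdonk, B. (2023). Analysis of target data-dependent greedy kernel algorithms. *Constructive Approximation*, 57.

Zhdanov, F. and Kalnishkan, Y. (2013). An identity for kernel ridge regression. *Theoretical Computer Science*, 473.

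# Appendix

## A ADDITIONAL MATERIAL FOR SECTION 3

We represent a data point as $z=(x,\xi)$, with law $P$, and identify $T_m$ with its set of indices. For the analysis, the algorithm runs on to $m=N$. The $m$-th pick is $\bar z_m=(\bar x_m,\bar\xi_m)$, and $\mathcal F_m$ is generated by $\bar z_1,\dots,\bar z_m$. Put
$$e_m=\mu_m-f,\qquad r_m=|\bar\xi_m-e_{m-1}(\bar x_m)|,\qquad w_m=\langle\phi(\bar x_m),V_{m-1}^{-1}\phi(\bar x_m)\rangle\le1/\lambda .$$

### A.1 Two Classical Tools

The first tool is a one-step form of the identity of Zhdanov and Kalnishkan (2013), together with standard determinant bounds.

**Lemma 1.** *For every $g\in\mathcal H$,*
$$\|\mu_m-g\|_{V_m}^2-\|\mu_{m-1}-g\|_{V_{m-1}}^2=(\bar y_m-g(\bar x_m))^2-\frac{r_m^2}{1+w_m}.\tag{A.1}$$
*Moreover, $\sum_{m\le M}w_m/(1+w_m)\le\Gamma_M\le d_M\big(2+\log(1+M/\lambda)\big)$.*

*Proof.* The objective $J_m(g)=\lambda\|g\|^2+\sum_{j\le m}(\bar y_j-g(\bar x_j))^2$ equals $\min J_m+\|g-\mu_m\|_{V_m}^2$. Also,
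$$\min J_m-\min J_{m-1}=\min_g\big\{\|g-\mu_{m-1}\|^2_{V_{m-1}}+(\bar y_m-g(\bar x_m))^2\big\}=\frac{r_m^2}{1+w_m}.$$
Subtracting $J_{m-1}(g)$ from $J_m(g)$ gives (A.1).

Next, $w/(1+w)\le\log(1+w)$ and $\prod_{m\le M}(1+w_m)=\det(I+K_{T_M}/\lambda)$, which gives the first inequality.

Finally, for any $M$ inputs and $F=\sum_i\phi(x_i)\otimes\phi(x_i)$,
$$\log\det(I+F/\lambda)\le\log\det\big((\Lambda_M+F)/\lambda\big)\le\log\det(\Lambda_M/\lambda)+\operatorname{tr}(\Lambda_M^{-1}F).$$
The trace is at most $d_M$. Each eigenvalue $u$ of $M\Sigma/\lambda$ satisfies $\log(1+u)\le\frac u{1+u}(1+\log(1+M/\lambda))$. The ratios $u/(1+u)$ sum to $M\operatorname{tr}(\Sigma\Lambda_M^{-1})\le d_M$. ∎

The second tool concerns the region in which the unpicked points must lie:
$$\mathcal C_m=\{(x,\xi):|\xi-e_{j-1}(x)|<r_j\text{ for all }j\le m\},\qquad U_m=1-P(\mathcal C_m).$$

**Lemma 2** (after Fraser, 1951)**.** *Given $\mathcal F_m$, the unpicked points are i.i.d. from $P(\cdot\mid\mathcal C_m)$, and $U_{m+1},\dots,U_N$ are distributed as the order statistics of $N-m$ uniform variables on $(U_m,1)$. This remains true if the algorithm replaces each $e_j$ by any measurable function of the first $j$ picks.*

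*Proof.* Suppose the first claim holds at step $m$. Given $\mathcal F_m$, the scores $|\xi-e_m(x)|$ of the unpicked points are i.i.d. with a continuous law. Given also their maximiser, the other points are i.i.d. conditioned on a smaller score. This is the first claim at step $m+1$.

The ratio $(1-U_{m+1})/(1-U_m)$ is the distribution function of the score evaluated at the maximum. It is therefore $\mathrm{Beta}(N-m,1)$ given $\mathcal F_m$, which is the transition law of uniform order statistics. ∎

Define $\rho_m=q(U_m)$. By Lemma 2, the sequence $(\rho_m)$ has the law of $(\xi_{(m)})$. By Assumption 1, an interval of given length has the largest noise probability when centred at zero. Hence
$$U_m\ge P\big(|\xi-e_{m-1}(x)|\ge r_m\big)\ge G(r_m),\qquad\text{so}\qquad r_m\ge\rho_m .\tag{A.2}$$
In particular, if $G(\gamma)>\limsup M/N$, then $\min_{m\le M}r_m\ge\rho_M>\gamma$ with probability tending to one. This justifies omitting the threshold in Section 2.2.

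### A.2 Proof of Proposition 1

The rank-one update gives $|\mu_M(\bar x_M)-\mu_{M-1}(\bar x_M)|=r_Mw_M/(1+w_M)$. Since $V_{M-1}\preceq(\lambda+M-1)I$, we have $w_M\ge k_0/(\lambda+M-1)$. As $k_0\le1$, this gives $w_M/(1+w_M)\ge k_0/(\lambda+M)$. The claim follows from (A.2) and the triangle inequality. ∎

### A.3 Proof of Theorem 1

We prove a stronger statement that is also needed later. Define the non-negative quantities
$$Q_m=\|e_m\|_{V_m}^2,\qquad\Delta_m=r_m^2-\rho_m^2,\qquad\Xi_m=\sum_{j\le m}\big(\xi_{(j)}^2-\bar\xi_j^2\big),\qquad\mathcal E_M=\lambda\|f\|^2+A^2\Gamma_M .$$

**Lemma 3.** *For $M\le N$ and $t>0$,*
$$\mathbb P\Big(\max_{m\le M}Q_m>t\Big)\le\frac{\mathcal E_M}t,\qquad\mathbb E\Big[\Xi_M+\sum_{m\le M}\frac{\Delta_m}{1+w_m}\Big]\le\mathcal E_M .$$

*Proof.* Sum (A.1) with $g=f$, and substitute
$$\frac{r_j^2}{1+w_j}=\rho_j^2+\frac{\Delta_j}{1+w_j}-\frac{\rho_j^2w_j}{1+w_j}.$$
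Since $\rho_j\le\rho_1$, we obtain for all $m\le M$
$$Q_m+\sum_{j\le m}\frac{\Delta_j}{1+w_j}\le\lambda\|f\|^2+\rho_1^2\Gamma_M+\sum_{j\le m}(\bar\xi_j^2-\rho_j^2).\tag{A.3}$$
Take $m=M$, add $\Xi_M$ to both sides and take expectations. Because $\rho_j$ and $\xi_{(j)}$ have the same law, the second claim follows.

For the first claim, Lemma 2 identifies two martingales:
$$X_m=\mathbb E\Big[\sum_{i\le N}\xi_i^2\,\Big|\,\mathcal F_m\Big]=\sum_{j\le m}\bar\xi_j^2+\frac{N-m}{1-U_m}\int_{\mathcal C_m}\xi^2\,dP,$$
$$X'_m=\mathbb E\Big[\sum_{j\le N}\rho_j^2\,\Big|\,\mathcal F_m\Big]=\sum_{j\le m}\rho_j^2+\frac{N-m}{1-U_m}\int_{U_m}^1q(u)^2\,du .$$
Both start at $N\sigma^2$. Among sets of probability $1-U_m$, the integral of $\xi^2$ is smallest on $\{|\xi|\le\rho_m\}$, where it equals $\int_{U_m}^1q^2$. The last sum in (A.3) is therefore at most $X_m-X'_m$.

Optional stopping now bounds the mean of $Q$ by $\mathcal E_M$ at any stopping time not exceeding $M$. Apply this to the first time that $Q_m>t$, capped at $M$. ∎

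Theorem 1 follows by taking $t=\mathcal E_M/\delta$, since Cauchy–Schwarz gives $e_m(x)^2\le Q_m\,k_m(x,x)/\lambda$. ∎

## B ADDITIONAL MATERIAL FOR SECTION 4

After some preliminary estimates, we prove Theorem 2 in four parts. The first localises the late iterations. The second shows that the final fit accounts for nearly all of the region from which points have been removed. The third replaces a sum over the picks by an integral over that region. The fourth solves the normal equations.

Constants $c,C$ depend only on the fixed model and on $\limsup M/N$. We write w.h.p. for "with probability tending to one".

### B.1 Preliminary Estimates

Assumption 2 bounds $S'=-1-Sp'/p$. Hence $S\asymp s$ on the part of $(0,q(0+))$ within distance $cs$ of $a$, for small $c$.

This neighbourhood reaches neither endpoint. On the right, $G(a)\le2p(a)(q(0+)-a)$ gives $s\le q(0+)-a$. On the left, $a\le cs$ would give $\log(1/\alpha)=\int_0^a dt/S(t)\le2c$, which is false for small $c$.

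Since $|(\log p)'|\le C_0/S$ and $2p(a)=\alpha/s$, it follows that for $|u|\le c$,
$$p(a+us)=p(a)(1+O(u)),\qquad G(a+us)=\alpha\big(1-u+O(u^2)\big),\qquad s=O(a).\tag{B.1}$$

We analyse one additional pick and put $L=M+1$. We have $a=O(A)$, because $\mathbb P(\xi_{(1)}>a)\ge1-e^{-1}$. Also $A\ge\sigma$, $d_M\ge c$ and $d_L\le2d_M$. Lemma 1 and the definition of $\theta$ then give
$$\mathcal E_L=O(A^2d_M\log M)=O(\theta as\sqrt M),\qquad\frac{d_M\log M}{\sqrt M}=O\Big(\frac{\theta s}A\Big)=O(\theta).\tag{B.2}$$
In particular $M\to\infty$. Set
$$\epsilon=\theta^{2/3},\qquad m_0=L-2\lceil\epsilon M\rceil,\qquad m_1=L-\lceil\epsilon M\rceil .$$
By (B.2), $\sqrt M=o(\epsilon M)$. For $m\in\{m_0,L\}$, the $m$-th uniform order statistic is $(m+O_P(\sqrt M))/N$. By monotonicity and (B.1), w.h.p.
$$|\rho_m-a|\le3\epsilon s\quad\text{and}\quad|\xi_{(m)}-a|\le3\epsilon s\qquad(m_0\le m\le L).\tag{B.3}$$
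Finally, Lemma 3, (B.2) and $w_m\le1/\lambda$ give
$$\frac1{\epsilon M}\sum_{m\le L}\Delta_m=O_P\Big(\frac{\theta^{1/3}as}{\sqrt M}\Big).\tag{B.4}$$

### B.2 Localising the Late Iterations

**Lemma 4.** *We have $\max_{m_0\le m\le L}\|\Lambda_M^{-1/2}V_m\Lambda_M^{-1/2}-I\|_{\rm op}=O_P(\epsilon)$. Moreover, w.h.p.,*
$$\|e_m\|_\infty\le\epsilon s\quad(m_0\le m\le L),\qquad\quad w_m\le\frac{2d_M}M\ \text{ and }\ |r_m-a|\le6\epsilon s\quad(m_1\le m\le L).\tag{B.5}$$

*Proof.* Subtracting $\xi_{(m)}^2$ from every squared value in the definition of $\Xi_m$ shows that
$$\Xi_m=\sum_{i\notin T_m}(\xi_i^2-\xi_{(m)}^2)_++\sum_{i\in T_m}(\xi_{(m)}^2-\xi_i^2)_+ .$$
Let $T^\pm=\{i:|\xi_i|>a\pm4\epsilon s\}$. On (B.3), each index in $T^+\setminus T_{m_0}$ contributes at least $\epsilon as/2$ to $\Xi_{m_0}$. Each index in $T_L\setminus T^-$ contributes at least as much to $\Xi_L$. By Lemma 3 and (B.2), there are $O_P(\theta\sqrt M/\epsilon)$ such exceptional indices.

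Put $\psi_i=\Lambda_M^{-1/2}\phi(x_i)$, so that $\|\psi_i\|^2\le d_M/M$. The sum of $\psi_i\otimes\psi_i$ over the exceptional indices has norm $O_P(\theta^2/\epsilon)=o_P(\epsilon)$.

Since inputs and noise are independent, the operators
$$\lambda\Lambda_M^{-1}+\sum_{i\in T^\pm}\psi_i\otimes\psi_i$$
have mean $I+O(\epsilon)$ by (B.1). Their Hilbert–Schmidt variance is at most $NG(a\pm4\epsilon s)(d_M/M)^2=O(\theta^2)$. Apart from the exceptional indices, $T^+\subseteq T_m\subseteq T^-$ for all $m\in[m_0,L]$. This proves the first claim.

Consequently, w.h.p. $V_m\succeq\Lambda_M/2$ on this range, which bounds $w_m$. By Lemma 3 and (B.2), it also gives
$$\max_{m_0\le m\le L}\|e_m\|_\infty^2\le\frac{2d_M}M\max_{m\le L}Q_m=O_P\Big(\frac{A^2d_M^2\log M}M\Big)=O_P(\theta^2s^2)=o_P(\epsilon^2s^2).$$

By (B.4), some $i\in(m_0,m_1]$ has $r_i-\rho_i\le\Delta_i/\rho_i=o_P(\epsilon s)$. Every later pick was available at step $i$. Hence, w.h.p., for all $m\in[m_1,L]$,
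$$r_m\le r_i+\|e_{m-1}-e_{i-1}\|_\infty\le a+6\epsilon s .$$
The lower bound on $r_m$ follows from (A.2) and (B.3). ∎

From now on, pathwise estimates are made on the event where (B.3) and (B.5) hold. Expectations are never conditioned on this event.

### B.3 The Final Iteration

Put $\pi_m=U_m-G(r_m)$. By (A.2), this bounds the probability of the part of $\mathcal C_m^c$ on which $|\xi-e_{m-1}(x)|<r_m$. Estimate (B.4) shows that $\pi_m$ is small on average over the late iterations. To reach the final one, we adapt the suffix-averaging argument that Shamir and Zhang (2013) used for stochastic gradient descent.

**Lemma 5.** $N\pi_L=O_P(\theta^{1/3}\sqrt M)$.

*Proof.* Fix $j\in[m_1,L)$. Consider the *frozen run*, which ranks points by $|\xi-e_{j-1}(x)|$ from step $j$ onwards. Denote its residuals and masses by $r_{j,m}$ and $U_{j,m}$, for $j\le m\le L$. It shares its first $j$ picks with the true run, and Lemma 2 applies to it.

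The $r_{j,m}$ are the largest residuals of $\mu_{j-1}$ outside $T_{j-1}$, in decreasing order. In particular,
$$a-4\epsilon s\le\xi_{(m)}-\epsilon s\le r_{j,m}\le r_j\le a+6\epsilon s .$$
Summing (A.1) from $j$ to $L$ with $g=\mu_{j-1}$ gives
$$\sum_{m=j}^L\frac{r_m^2}{1+w_m}\le\sum_{m=j}^L(\bar y_m-\mu_{j-1}(\bar x_m))^2\le\sum_{m=j}^Lr_{j,m}^2 .\tag{B.6}$$

*Bounding the frozen residuals.* For $|t-a|\le6\epsilon s$, let
$$h(t)=P\big(|\xi-e_{j-1}(x)|\ge t\big)-G(t)=\mathbb E_x\int_0^{|e_{j-1}(x)|}\!\!\int_{-u}^u\big(-p'(t+u')\big)\,du'\,du .$$
Assumption 2 gives $-h'\le Ch/s$, and (A.2) gives $h(r_j)\le\pi_j$. Write $\eta=U_{j,m}-U_j$ and $\eta'=G(r_{j,m})-G(r_j)$. Grönwall's inequality and (B.1) yield
$$h(r_{j,m})-h(r_j)\le C\pi_j\frac{r_j-r_{j,m}}s\le C\frac{\pi_j}\alpha\,\eta' .$$

After step $j$ and up to step $m$, the frozen run only removes mass from $\{r_{j,m}\le|\xi-e_{j-1}(x)|<r_j\}$. Therefore
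$$\eta\le\eta'+h(r_{j,m})-h(r_j)\le(1+C\pi_j/\alpha)\,\eta',$$
which implies $\eta-\eta'\le C\pi_j\eta/\alpha$. Setting $\beta_j=C(U_{j,L}-U_j)/\alpha$, we obtain
$$U_{j,m}-G(r_{j,m})=\pi_j+\eta-\eta'\le(1+\beta_j)\pi_j .$$

By Assumption 1, $G$ is convex and decreasing, and hence so are $q$ and $q^2$. Both endpoints of $[G(r_{j,m}),U_{j,m}]$ lie to the right of those of $[G(r_j),U_j]$, and the first interval is at most $1+\beta_j$ times as long. Comparing the decrease of $q^2$ over the two intervals gives
$$r_{j,m}^2-q(U_{j,m})^2\le(1+\beta_j)\Delta_j .\tag{B.7}$$
To the right of $U_j$, the slope of $q^2$ is at most $\rho_j/p(\rho_j)\le Cas/\alpha$ in magnitude. Thus
$$q(U_{j,m})^2-\rho_m^2\le\frac{Cas}\alpha\,|U_{j,m}-U_m| .\tag{B.8}$$

*Suffix averages.* Let $B_j$ be the average of $\Delta_j,\dots,\Delta_L$. Combining (B.6)–(B.8) with $r_m^2w_m\le Ca^2d_M/M$ gives
$$B_j\le(1+\beta_j)\Delta_j+\zeta_j,\qquad\zeta_j=\frac{Ca^2d_M}M+\frac{Cas}{\alpha(L-j+1)}\sum_{m=j}^L|U_{j,m}-U_m| .$$
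Hence $\Delta_j\ge(1-\beta_j)B_j-\zeta_j$. Substituting this into $(L-j)B_{j+1}=(L-j+1)B_j-\Delta_j$ gives
$$B_{j+1}\le\Big(1+\frac{\beta_j}{L-j}\Big)B_j+\frac{\zeta_j}{L-j}.$$
Iterating over $m_1\le j<L$,
$$\Delta_L=B_L\le\exp\Big(\sum_j\frac{\beta_j}{L-j}\Big)\Big(B_{m_1}+\sum_j\frac{\zeta_j}{L-j}\Big).\tag{B.9}$$

By Lemma 2, both $U_{j,m}-U_j$ and $U_m-U_j$ are sums of $m-j$ uniform spacings. They have mean $(m-j)/(N+1)$ and variance at most $(m-j)/N^2$. It follows that $\mathbb E|U_{j,m}-U_m|\le2\sqrt{m-j}/N$, and so
$$\mathbb E\sum_j\frac{\beta_j}{L-j}=O(\epsilon),\qquad\mathbb E\sum_j\frac{\zeta_j}{L-j}=O\Big(\frac{a^2d_M\log M}M+\frac{as\sqrt{\epsilon M}}M\Big)=O\Big(\frac{\theta^{1/3}as}{\sqrt M}\Big).$$
Since (B.4) bounds $B_{m_1}$, inequality (B.9) gives $\Delta_L=O_P(\theta^{1/3}as/\sqrt M)$. Finally, (B.1) gives $\pi_L=G(\rho_L)-G(r_L)\le C\alpha\Delta_L/(as)$. ∎

### B.4 From the Picks to an Integral

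Let $\mathcal K=\mathcal C_L^c$. The sample points in $\mathcal K$ are exactly the first $L$ picks. Put
$$\hat N=\frac{N-L}{1-U_L}=N(1+O(\epsilon)),\qquad g(z)=\xi\,\Lambda_n^{-1/2}\phi(x),\qquad\chi=a\sqrt{d_n/n}.$$

**Lemma 6.** $\displaystyle\Big\|\sum_{m\le L}g(\bar z_m)-\Lambda_n^{-1/2}W-\hat N\int_{\mathcal K}g\,dP\Big\|=O_P(\chi\sqrt{\epsilon M})$.

*Proof.* By (B.5), $\mathcal K$ contains $\{|\xi|>a+7\epsilon s\}$. With (B.1) and (B.3), this gives
$$P\big(\mathcal K\,\triangle\,\{|\xi|>a\}\big)=O(\epsilon\alpha),\tag{B.10}$$
$$\#\{m\le L:|\bar\xi_m|\le a\}\le L-\#\{i:|\xi_i|>a+7\epsilon s\}=O_P(\epsilon M).\tag{B.11}$$
Split $g$ into $g^+=g\,\mathbb I\{|\xi|>a\}$ and $g^-=g-g^+$. Both have mean zero by symmetry, and $\|g^-\|\le\chi$.

*The part $g^+$.* Its sum over the whole sample is $\Lambda_n^{-1/2}W$. By Lemma 2, given $\mathcal F_L$, its sum over the unpicked points has mean $-\hat N\int_{\mathcal K}g^+dP$ and variance at most $\hat N\int_{\mathcal C_L}\|g^+\|^2dP$.

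On $\mathcal C_L$ we have $\|g^+\|\le2\chi$, so this variance is $O(\chi^2\epsilon M)$ w.h.p. by (B.10). The conditional Chebyshev inequality gives
$$\sum_{m\le L}g^+(\bar z_m)=\Lambda_n^{-1/2}W+\hat N\int_{\mathcal K}g^+dP+O_P(\chi\sqrt{\epsilon M}).$$

*The part $g^-$.* Let $\bar g_m=-(1-U_m)^{-1}\int_{\mathcal C_m^c}g^-dP$, which is the mean of $g^-$ on $\mathcal C_m$. Consider the martingale
$$Z_m=\mathbb E\Big[\sum_{i\le N}g^-(z_i)\,\Big|\,\mathcal F_m\Big]=\sum_{j\le m}g^-(\bar z_j)+(N-m)\bar g_m .$$
We have $Z_0=0$ and $Z_L=\sum_{m\le L}g^-(\bar z_m)-\hat N\int_{\mathcal K}g^-dP$. We claim that
$$\mathbb E\big[\|Z_m-Z_{m-1}\|^2\mid\mathcal F_{m-1}\big]=\mathbb E\big[\|g^-(\bar z_m)-\bar g_m\|^2\mid\mathcal F_{m-1}\big],\tag{B.12}$$
which is a version of an identity of Efron and Johnstone (1990).

To prove it, condition on $\mathcal F_{m-1}$ and put $i=N-m+1$. Under $P(\cdot\mid\mathcal C_{m-1})$, transform the score $|\xi-e_{m-1}(x)|$ by its distribution function into a uniform variable $u$. Let $H(t)=\mathbb E[g^-\mid u\le t]$, so that $\mathbb E[g^-\mid u=t]=H(t)+tH'(t)$ almost everywhere. The value $\bar u$ at the pick has density $it^{i-1}$. Moreover, $\bar g_m=H(\bar u)$ and
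$$Z_m-Z_{m-1}=\big(g^-(\bar z_m)-H(\bar u)\big)+i\big(H(\bar u)-H(1)\big).$$
The two sides of (B.12) therefore differ by
$$\int_0^1it^{i-1}\Big(2it\langle H',H-H(1)\rangle+i^2\|H-H(1)\|^2\Big)dt=i^2\Big[t^i\|H(t)-H(1)\|^2\Big]_0^1=0 .$$

Thus $\|Z_m\|^2-Y_m$ is a martingale, where $Y_m=\sum_{j\le m}\|g^-(\bar z_j)-\bar g_j\|^2$ has increments at most $4\chi^2$. Stopping when $Y_m$ first exceeds $y$ gives
$$\mathbb P(\|Z_L\|^2>t)\le\mathbb P(Y_L>y)+(y+4\chi^2)/t .$$
By (B.10), $\|\bar g_j\|=O(\epsilon\chi)$ for all $j\le L$. With (B.11), this gives $Y_L=O_P(\chi^2\epsilon M)$. Hence $\|Z_L\|=O_P(\chi\sqrt{\epsilon M})$, and adding the two parts proves the lemma. ∎

### B.5 Proof of Theorem 2

*Part 1.* The normal equations read
$$V_Me_M=\sum_{m\le M}\bar\xi_m\phi(\bar x_m)-\lambda f .$$
We apply Lemma 6 to this sum, with two adjustments.

First, dropping the $L$-th pick costs $\|g(\bar z_L)\|\le2\chi$.

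Second, we replace $\mathcal K$ by its subset $\mathcal K'=\{|\xi-e_M(x)|\ge r_L\}$. The difference has probability at most $\pi_L$, and $\|g\|\le2\chi$ on it. By Lemma 5, this costs $O_P(\chi\theta^{1/3}\sqrt M)$.

Since $\sqrt\epsilon=\theta^{1/3}$ and $Ma^2\le v$, we obtain
$$V_Me_M=W-\lambda f+\hat N\int_{\mathcal K'}\xi\phi(x)\,dP+R,\qquad\|\Lambda_n^{-1/2}R\|=O_P\big(\theta^{1/3}\sqrt{vd_n/n}\big).$$

Because $tp(t)$ is odd, (B.1) and (B.5) give
$$\hat N\int_{\mathcal K'}\xi\phi(x)\,dP=-\hat N\,\mathbb E_x\Big[\phi(x)\int_{r_L-e_M(x)}^{r_L+e_M(x)}tp(t)\,dt\Big]=-2Na\,p(a)\,\tilde\Sigma e_M .$$
Here $\tilde\Sigma=\mathbb E_x[\varrho(x)\,\phi(x)\otimes\phi(x)]$ for a random weight $\varrho$ with $\|\varrho-1\|_\infty=O(\epsilon)$. By (1), $2Na\,p(a)=n-M$. Therefore
$$\tilde\Lambda e_M=W-\lambda f+R,\qquad\tilde\Lambda=V_M+(n-M)\tilde\Sigma .$$

Since $\Lambda_n=\Lambda_M+(n-M)\Sigma$, Lemma 4 shows that $\|\Lambda_n^{-1/2}\tilde\Lambda\Lambda_n^{-1/2}-I\|_{\rm op}=O_P(\epsilon)$. Inverting $\tilde\Lambda$ gives
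$$\|e_M-\ell\|_{\Lambda_n}=O_P(\epsilon)\,\|\Lambda_n^{-1/2}(W-\lambda f)\|+O_P(1)\,\|\Lambda_n^{-1/2}R\| .$$
Part 1 follows, because $\mathbb E\|\Lambda_n^{-1/2}W\|^2=v\operatorname{tr}(\Sigma\Lambda_n^{-1})\le vd_n/n$.

*Part 2.* This follows from the first claim of Lemma 4 at $m=M$.

*Part 3.* We have $M\hat\sigma^2=\min J_M=J_M(f)-Q_M$. By Lemma 3,
$$M\hat\sigma^2=\sum_{m\le M}\xi_{(m)}^2+\lambda\|f\|^2-\Xi_M-Q_M=\sum_{m\le M}\xi_{(m)}^2+O_P(\mathcal E_M).$$
By (B.1), (B.2) and $v\ge Ma^2$, both $\mathcal E_M$ and $A^2$ are $o(v)$.

Put $t_i=\xi_i^2\,\mathbb I\{|\xi_i|>a\}$. By (B.3), the sum above differs from $\sum_it_i$ by $O_P(\sqrt M)$ terms of size at most $4a^2$, hence by $o_P(v)$. Finally, symmetrisation and Cauchy–Schwarz give
$$\mathbb E\Big|\sum_it_i-v\Big|\le2\,\mathbb E\Big(\max_it_i\sum_it_i\Big)^{1/2}\le2A\sqrt v=o(v).\qquad∎$$

## C ADDITIONAL MATERIAL FOR SECTIONS 5 AND 6

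### C.1 Proof of Corollary 1

For Gaussian noise, integration by parts gives $\mathbb E[\xi^2\mathbb I\{|\xi|>a\}]=\sigma^2(\alpha+2ap(a))$. Thus $v=\sigma^2n$, which identifies the covariance of $\ell$ and gives $\mathbb E\|\ell\|_{L^2}^2=\mathcal R(n)$.

Formula (3) follows from $a=\sigma z$ and Mills' ratio. We also have $as\asymp1$, $A^2\asymp\log N$ and $n=O(M\log N)$.

Since $\|h\|_{L^2}^2\le\|h\|_{\Lambda_n}^2/n$, Theorem 2 gives
$$\|\mu_M-f-\ell\|_{L^2}^2=O_P(\theta^{2/3}d_n/n)\qquad\text{whenever }\ \theta\asymp\frac{d_M\log M\log N}{\sqrt M}\to0 .\tag{C.1}$$
It remains to bound $d_t=\sup_{h\ne0}t\|h\|_\infty^2/\|h\|_{\Lambda_t}^2$ from above and $\mathcal R(t)$ from below.

*Finite rank.* Here $d_t=O(1)$. The top eigenvalue of $\Sigma$ alone gives $\mathcal R(t)\ge c/t$, as it does for every kernel.

*Squared exponential.* The reproducing property gives $\|\partial^\beta h\|_\infty\le C^{|\beta|}\sqrt{\beta!}\,\|h\|$ for every multi-index $\beta$. Hence $h$ is uniformly within $Ce^{-J}\|h\|$ of its Taylor polynomial of degree less than $J$. Expanding in Legendre polynomials shows that the supremum of such a polynomial is at most $CJ^D$ times its $L^2$ norm. Therefore
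$$\|h\|_\infty\le CJ^D\big(\|h\|_{L^2}+e^{-J}\|h\|\big).$$
Taking $J=\lceil\log t\rceil$ gives $d_t=O(\log^{2D}t)$.

*Matérn.* The space $\mathcal H$ is the Sobolev space of order $\nu+D/2$, with an equivalent norm (Wendland, 2005). Agmon's inequality $\|h\|_\infty\le C\|h\|_{L^2}^{1-b}\|h\|^b$ gives $d_t=O(t^b)$. The $j$-th eigenvalue of $\Sigma$ is of order $j^{-1/b}$ (Edmunds and Triebel, 1996). Thus order $t^b$ eigenvalues exceed $\lambda/t$, and $\mathcal R(t)\ge ct^{b-1}$.

In each case, the condition on $M$ makes $\theta$ smaller than a negative power of $M$, while $d_n/(n\mathcal R(n))$ is at most polylogarithmic in $M$. The bound (C.1) is therefore $o_P(\mathcal R(n))$. ∎

### C.2 Proof of Corollary 2

In finite rank, $d_n=O(1)$ and $n\Lambda_n^{-1}\to\Sigma^{-1}$. Also $v\ge Ma^2\to\infty$. Theorem 2 therefore gives
$$\frac n{\sqrt v}(\mu_M-f)=\Sigma^{-1}\frac W{\sqrt v}+o_P(1).$$
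The vector $W/\sqrt v$ is a centred sum of independent terms, with covariance $\Sigma$.

To check Lindeberg's condition, consider the event that exactly one $\xi_i^2$ exceeds $t$. It gives
$$A^2\ge N\,\mathbb E\big[\xi^2\mathbb I\{\xi^2>t\}\big]\,(1-A^2/t).$$
Take $t$ to be any fixed positive multiple of $v$. Since $A^2=o(v)$, we get $N\,\mathbb E[\xi^2\mathbb I\{\xi^2>t\}]=o(v)$, as required.

The two studentised limits follow because Parts 2 and 3 of Theorem 2 give
$$k_M(x,x)=(1+o_P(1))\frac\lambda M\langle\phi(x),\Sigma^{-1}\phi(x)\rangle,\qquad\hat k_M(x,x)=(1+o_P(1))\frac v{M^2}\langle\phi(x),\Sigma^{-1}\phi(x)\rangle .\qquad∎$$

### C.3 The Noise Laws

Assumption 2 and the entries of Table 1 are invariant under rescaling, so we use standard forms. Each entry follows by substituting the values below into the definitions of $n$, $\omega$ and $\theta$.

*Gaussian.* We have $|p'|/p=t$, $p''/|p'|\le t$ and $S(t)\le1/t$. The remaining quantities were computed in Appendix C.1.

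*Laplace.* We have $S=1$ and $p=|p'|=p''$. Also $\sigma^2=2$, $a=\log(1/\alpha)$, $v=M(a^2+2a+2)$ and $A\asymp\log N$.

*Student.* Both $|p'|/p$ and $p''/|p'|$ are at most $(\kappa+2)t/(\kappa+t^2)$, and $S(t)=O(1+t)$. Also $a\asymp\alpha^{-1/\kappa}$, $a/s\to\kappa$, $v\asymp Ma^2$ and $A\asymp N^{1/\kappa}$.

*Uniform on $[-1,1]$.* We have $p'=p''=0$ on $(0,1)$. Also $\sigma^2=1/3$, $a=1-\alpha$, $s=\alpha$, $n=N$, $v=N(1-a^3)/3$ and $A\le1$.
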